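# Curriculum Without the Markov Property: $T^{2/3}$ Tokens of Supervision Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many tokens of a $T$-step chain of thought must a teacher reveal before a learner can predict the final answer? Rajaraman et al. (2026b) showed that a self-generated curriculum needs only $T^{o(1)}$ tokens when the computation is Markovian. We remove this assumption: each step may read a bounded number of tokens from anywhere in the history, through fixed wires, pointers or hard attention. Suppose a single step is weakly learnable from $d$ examples. (i) An oracle-efficient algorithm reaches error $\varepsilon$ from $\widetilde O(dT^{2/3}+d/\varepsilon)$ tokens. (ii) The exponent $2/3$ is optimal, already for a fixed circuit of fan-in two. (iii) For circuits that keep $W$ tokens in working memory, the worst-case cost is $d\cdot\min\{W,T^{2/3}\}$ up to subpolynomial factors.

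## 1 Introduction

Chain-of-thought supervision makes long computations learnable (Joshi et al., 2025). The number of demonstrations needed does not even grow with their length $T$ (Hanneke et al., 2026; Li, 2026). Each demonstration, however, contains $T$ tokens, so the total supervision is still linear in $T$.

Rajaraman et al. (2026b) broke this barrier for semiautomata. Their learner cuts a computation into short pieces, asks for the states at the cuts, and composes models trained on the pieces. It uses $2^{\widetilde O(\sqrt{\log T})}$ queries. The method depends on one token summarizing the whole past, and the authors list this Markovian structure first among the simplifications in their work.

A reasoner that refers back to earlier results has no such summary. Cutting its computation at even one point can require $\Omega(T)$ tokens. This leads to our question:

> How much supervision can a curriculum save when the computation cannot be cut into self-contained pieces?

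### 1.1 Contributions

We determine the answer, up to logarithmic factors, for computations in which each step reads a bounded number of earlier tokens.

**Section 3: A polynomial saving for every dependency structure.** We give an algorithm, DraftLearn, that uses $\widetilde O(d(\Delta T)^{2/3}+d/\varepsilon)$ tokens when each step reads at most $\Delta$ earlier ones. It writes its own chains of thought, traces their errors back to faulty steps, and uses the repaired chains to choose its training examples. Its only learning primitive is a weak next-token learner.

**Section 4: A matching lower bound.** We construct a circuit of fan-in two that requires $\Omega(d(T/\log T)^{2/3})$ tokens. Over large alphabets, the bound holds for all learners. With tokens of logarithmic length, it holds for oracle-efficient learners, even if the teacher will continue any partial solution they write. A narrower version of the circuit gives the dependence on working memory.

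### 1.2 Organization

Section 2 sets up the problem. Sections 3 and 4 state the results, Section 5 explains the proofs, and Section 6 discusses limitations. The appendices contain related work and complete proofs.

## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Chains of Thought with Sparse Reads

Let $S$ be a countable set of tokens and $\Sigma$ a countable set of letters. An *instance* is a word $x=(w_1,\dots,w_T)\in\Sigma^T$.

**Definition 2.1 (Read rule).** A read rule of fan-in $\Delta\in[T]$ assigns to $x$ and a prefix $s=s_{1:t-1}$ a tuple $J_t(x,s)$ of at most $\Delta$ positions before $t$. We require that

$$s,s'\text{ agree on all positions in }J_t(x,s)\text{ and }J_t(x,s')\quad\Longrightarrow\quad J_t(x,s)=J_t(x,s'). \tag{1}$$

The *context* at step $t$ is $z_t(x,s)=(w_t,(s_j)_{j\in J_t(x,s)})$. A *model* $\pi$ maps contexts to tokens. It generates the chain $s_t=\pi(z_t(x,s))$, whose *answer* is $s_T$.

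The following rules satisfy (1).

1. *Circuits and dynamic programs.* Here $J_t$ is fixed by a directed acyclic graph. A path gives a semiautomaton. The *memory* of the graph is the maximum, over $t$, of the number of positions up to $t$ that are read after $t$.
2. *Pointers.* Each position read is determined by the tokens already read in that step.
3. *Hard attention.* Step $t$ reads $s_{t-1}$, which holds a query, and the earlier tokens whose keys score highest against it, with ties broken by position. If two prefixes agree on both selections, each selection is the top-scoring part of their union, so the selections coincide. Several heads are allowed. Keys and queries are parts of tokens, so they are produced by the unknown model.
4. *Random-access programs.* Reading the latest write to an address is a special case of hard attention.

### 2.2 Setting: Learning from Token Queries

The read rule is known. The teacher is an unknown model $\pi^\star$ in a class $\Pi$, and $s^\star(x)$ denotes its chain.

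**Definition 2.2 (Token oracle).** The query $(x,t)$ returns the token $s_t^\star(x)$ and the positions $J_t(x,s^\star)$ that the teacher read.

For a fixed graph the positions are already known. In general, $\Delta+1$ queries reveal the *true example* $z_t(x,s^\star)\mapsto s_t^\star$.

**Problem 2.3.** Given unlabeled samples from a distribution $\rho$ over instances and access to the token oracle, output a predictor that, with probability $1-\delta$, has error at most $\varepsilon$ in predicting $s_T^\star(x)$ for $x\sim\rho$.

We call a learner *successful* if it does so with $\varepsilon=1/4$ and $\delta=1/2$.

**Definition 2.4 (Weak learner).** A weak learner of size $d$ is a deterministic map Base from $d$ examples to a model, with the following property. For every $\pi^\star\in\Pi$ and every distribution over contexts, $d$ i.i.d. examples give error at most $1/5$ with probability at least $1/2$.

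One example is the next-token prediction oracle NTP, which returns a member of $\Pi$ consistent with a realizable dataset. It has size $O(\mathrm{Ndim}(\Pi)\log|S|)$, where Ndim is the Natarajan dimension.

### 2.3 Overview of Results

**Theorem (informal; see Theorems 3.1 and 4.1).** *For constant fan-in and constant error, the worst-case number of token queries is $\widetilde\Theta(dT^{2/3})$.*

**Comparison with baselines.** The table counts tokens at constant fan-in and error.

| Method | Applies to | Tokens |
|---|---|---|
| Full demonstrations (Li, 2026) | any chain | $O(dT)$ |
| Selected demonstrations (Rajaraman et al., 2026a) | any chain | $\widetilde O(dT)$ |
| Composition (Rajaraman et al., 2026b) | memory $W$ | $dW\,2^{\widetilde O(\sqrt{\log T})}$ |
| **Theorem 3.1** | any read rule | $\widetilde O(dT^{2/3})$ |
| **Theorem 4.1** (lower bound) | memory $W$ | $\widetilde\Omega(d\min\{W,T^{2/3}\})$ |

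When $W=\Theta(T)$, composition gives no saving. To our knowledge, no sublinear bound was known in this regime under weak learnability alone.

## 3 Upper Bound: Learning from Repaired Drafts

### 3.1 Overview of DraftLearn

We use a standard form of boosting. Every item in a list starts with weight one. A candidate is *accepted* if its weighted error is at most $1/3$, and the weights of its mistakes are then doubled. A *round* ends with an acceptance. The output is the plurality vote of the accepted candidates.

The main subroutine works on instances $x^1,\dots,x^N$. A *step* is a pair $(i,t)$. For each instance the subroutine keeps a *draft* $y^i\in S^T$.

A position is *wrong* if its drafted token differs from the teacher's. To *inspect* $t$ is to query $t$ and all positions in $J_t(x,y)$ and $J_t(x,s^\star)$. This costs at most $2\Delta+1$ queries. The step is *tainted* if one of these positions is wrong. Answers are cached.

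Let $C$ be a large constant, and set

$$N=\lceil Cd\log^2(2dT)\rceil,\quad k=\lceil17\ln(NT)\rceil,\quad a=\lceil T^{2/3}\Delta^{-1/3}\rceil,\quad p=\min\{1,\Delta^{2/3}T^{-1/3}\}.$$

**Algorithm 1: Inner$(\nu)$**

1. **Draft.** Draw $x^1,\dots,x^N$ from $\nu$. Query the true examples at $Na$ independent uniform steps, and boost Base on them for $k$ rounds to obtain $h$. Set $R_i=\emptyset$ for all $i$. The draft $y^i$ is generated by $h$, except that it uses the teacher's token at positions in $R_i$.
2. **Place checkpoints.** Make each step a *checkpoint* independently with probability $p$. Query the checkpoints and the last step of each instance.
3. **Repair.** While an instance $i$ has a queried position that is wrong:
   - Inspect the earliest such position $t$.
   - As long as an inspection finds a wrong position before $t$, move $t$ to the earliest one found and inspect again.
   - Add the final $t$ to $R_i$ and recompute $y^i$.
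4. **Distill.** Start boosting afresh on the $NT$ *drafted examples* $z_t(x^i,y^i)\mapsto y_t^i$. Repeat the following:
   - Draw a step according to the weights and inspect it.
   - If it is tainted, *drop* its instance by deleting all of that instance's steps from the list.
   - Otherwise, with probability $1/d$, draw $d$ fresh steps according to the weights and run Base on their *true* examples. Test the result for acceptance on the *drafted* examples.

   After $k$ acceptances, return the plurality model. If more than $N/8$ instances are dropped first, restore them and go back to step 3.

**Algorithm 2: DraftLearn**

1. Let $\Lambda=\log(dT/(\varepsilon\delta))$. Draw $n=\lceil C'd\Lambda^3/\varepsilon\rceil$ instances from $\rho$, for a large constant $C'$, and query their answers.
2. Boost on these instances for $k'=\lceil17\ln n\rceil$ rounds. Each candidate is the answer function of the model Inner$(\nu)$, where $\nu$ is the current weighted distribution.
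3. Predict with the plurality of the $k'$ answers.

### 3.2 Main Result: Sublinear Supervision for Every Read Rule

**Theorem 3.1.** *Fix a read rule of fan-in $\Delta$, a class with a weak learner of size $d$, and $\varepsilon,\delta\in(0,1/2]$. DraftLearn solves Problem 2.3 using $O(d\Lambda^3/\varepsilon)$ instances, and*

$$\mathbb E[n_{\rm query}]=O\Big(d\Lambda^3\big((\Delta T)^{2/3}+1/\varepsilon\big)\Big).$$

*Its expected running time is polynomial in $d$, $T$, $1/\varepsilon$ and $\log(1/\delta)$, counting calls to Base, to its models and to the read rule as single operations.*

The proof is in Appendix B. The bound depends on neither the depth nor the memory of the computation. It saves a polynomial factor whenever $\Delta\le T^{1/2-\Omega(1)}$.

## 4 Lower Bound: The Exponent $2/3$ Is Optimal

### 4.1 Main Result: A Barrier for All Learners

**Theorem 4.1.** *Let $d\ge10$, and let $T$ and $W$ exceed an absolute constant. There are a fixed graph of length $T$, fan-in two and memory at most $W$, and a finite class with a weak learner of size $d$, such that the following holds. Every learner that is successful for all $(\pi^\star,\rho)$ has, for some $(\pi^\star,\rho)$,*

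$$\mathbb E[n_{\rm query}]=\Omega\Big(d\cdot\min\big\{W,(T/\log T)^{2/3}\big\}\Big). \tag{2}$$

*The learner may use unlimited computation and samples, and may query instances of its own design.*

### 4.2 Short Tokens and Self-Designed Sub-Problems

Theorem 4.1 uses a very large token set. For oracle-efficient learners, short tokens suffice and the teacher can be more helpful.

In a *continuation query*, the learner supplies an instance, tokens at any set of positions, and a position $t$. The teacher fills in the other positions using $\pi^\star$ and returns token $t$. The cost is one, however many tokens were supplied.

An *$M$-bounded oracle learner* accesses $\Pi$ only by calling NTP and evaluating the returned models as black boxes. During training and one prediction it submits at most $M$ tokens in total, counting the prediction itself.

**Theorem 4.2.** *For the same graph and every $M$, there is a family of learning problems with*

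$$\log|S|,\ \log|\Sigma|=O(\log(dTM)),\qquad \log|\Pi|=O(d\log T),$$

*in each of which NTP is a weak learner of size $d$. Every $M$-bounded oracle learner that is successful on the whole family satisfies (2) on one of its members, even with continuation queries.*

A restriction on computation is unavoidable here, since exhaustive search learns a finite class from $O(\log|\Pi|)$ answers.

### 4.3 Application: Supervision Scales with Working Memory

**Corollary 4.3.** *For $d,T,W$ as above, the worst-case query complexity over fixed graphs of fan-in two, length $T$ and memory at most $W$ is $d\cdot\min\{W,T^{2/3}\}$, up to a factor $2^{\widetilde O(\sqrt{\log T})}\,\mathrm{polylog}(d)$.*

Appendices C–E prove these three results.

## 5 Overview of Analysis Techniques

Take $d$ and $\Delta$ constant, and ignore logarithms.

**Where the exponent comes from.** A model trained on $m$ random steps errs at about $T/m$ steps of a chain. One such fault can corrupt everything after it, so seeing a wrong token does not locate it.

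With $m$ random checkpoints, about $T/m$ wrong tokens precede the first wrong checkpoint. Walking backward therefore reaches a fault in $T/m$ queries, as in the local search algorithm of Aldous (1983). We show that the same checkpoints can serve all repairs, although each repair changes the draft. The total cost is $m+(T/m)^2$, which is minimized at $m=T^{2/3}$.

**Why distillation is needed.** A list of repairs does not generalize to new instances. The repaired drafts instead act as a free validation set for boosting. Either a short description reproduces most of them, which implies generalization, or inspection uncovers faults in many drafts at once.

**Why one cannot do better.** The hard circuit has $c\approx T^{1/3}$ stages, each with one fault hidden among $c^2$ sites. The fault sends a wrong token along a hidden path through $c$ columns. A second network reads those columns in reverse order, so errors near the end of the path mask errors near its start. This makes one stage cost about $c$ queries.

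An unresolved stage also corrupts $c^2$ wires leading to the later stages. Jumping ahead costs about $c^2$ queries, and so does resolving the stages in order.

## 6 Discussion

Curriculum gives a polynomial saving for every computation of constant fan-in. In the worst case its cost grows with working memory until it reaches $T^{2/3}$.

### 6.1 Simplifications in the Problem Formulation

The teacher is deterministic and lies in the class. When reads depend on the data, the teacher reports which positions it read. Our results do not cover dense soft attention, where a single context contains $T$ tokens.

### 6.2 Technical Questions

We prove optimality only for constant fan-in, and do not know whether the factor $\Delta^{2/3}$ is needed. It also remains open to replace the oracle restriction in Theorem 4.2 by a cryptographic assumption, and to determine the cost of each individual graph.

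## Appendix A: Additional Related Work

Our query model extends that of Rajaraman et al. (2026b). The outer loop that makes the $1/\varepsilon$ term additive follows Rajaraman et al. (2026a). Generalization through boosting and compression goes back to Littlestone and Warmuth (1986) and Freund (1995), and Hanneke et al. (2026) apply compression to full chains. Better dependence on $T$ is possible under the stronger assumption of online learnability (Joshi et al., 2025; Doron-Arad et al., 2026).

Tracing a wrong value to its cause by questioning a teacher is algorithmic debugging (Shapiro, 1983). Continuation queries resemble the value injection queries of Angluin et al. (2009).

The lower bound uses several known tools:

- Hidden paths come from local search (Aldous, 1983; Aaronson, 2006).
- Cut bounds for butterflies go back to Hong and Kung (1981).
- Examples that carry keys to other examples appear in Blum (1994).
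- Opaque labels are used as in the generic model of Shoup (1997).
- Appendix E.2 uses garbled circuits (Yao, 1986), with color bits (Beaver et al., 1990) and one-time pads (Ishai and Kushilevitz, 2002).

## Appendix B: Analysis of DraftLearn: Proof of Theorem 3.1

For large $C$ we have

$$N\ge32\,(kd\ln(NT)+1). \tag{3}$$

**Lemma B.1 (Boosting).** *Start with $m\ge2$ items and allow deletions at any time. After $\ell\ge17\ln m$ acceptances, a strict majority of the accepted candidates is correct on every remaining item.*

**Proof.** The total weight is at most $m(4/3)^\ell<2^{\ell/2}$. An item with at least $\ell/2$ mistakes would have weight at least $2^{\ell/2}$. ∎

Call a step a *fault* if $h$ errs on its true example. Let $K$ be the number of faults.

**Lemma B.2 (Few faults).** $\mathbb E K\le NT/a$.

**Proof.** Fix the instances. The model $h$ is determined by a sequence of $kd$ steps, so it is one of at most $(NT)^{kd}$ fixed models. By Lemma B.1, it is correct on all $Na$ sampled examples. Hence

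$$\Pr[K>\alpha NT]\le (NT)^{kd}e^{-Na\alpha}.$$

Integrating and using (3) gives $\mathbb EK/(NT)\le(kd\ln(NT)+1)/(Na)\le1/a$. ∎

The next two lemmas condition on step 1 of Algorithm 1.

**Lemma B.3 (Cost of repair).** *There are at most $K$ repairs. Together they make at most $K+(N+K)/p$ inspections in expectation.*

**Proof.** A walk stops at a wrong position $t$ for which all positions in $J_t(x,y)$ and $J_t(x,s^\star)$ are correct. By (1), the drafted and true contexts at $t$ are equal. Since $t$ is wrong, it is not in $R_i$, so $h$ errs on this context. Each repair therefore adds a new fault to some $R_i$. In particular, at most $N+K$ drafts are ever formed.

The algorithm's decisions depend on the checkpoints only through the first wrong checkpoint of each draft. We may therefore toss the checkpoint coins lazily. When a draft is formed, scan its wrong positions in increasing order, toss each coin not yet tossed, and stop at the first checkpoint.

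Each scan tosses at most one new head. Each new coin is a head with conditional probability $p$. The expected number of coins tossed is thus at most $(N+K)/p$.

Now consider a position of a walk other than its first. It is wrong and precedes every wrong position queried before the walk began. So its coin has been tossed, and it was unqueried when the walk began. It is queried during this walk, and so can never play this role again. The number of inspections is therefore at most $K$ plus the number of coins tossed. ∎

**Lemma B.4 (Cost of distillation).** *All executions of step 4 together use $O(N+K)$ iterations and $O(\Delta(N+K))$ queries in expectation.*

**Proof.** A dropped instance has a queried wrong position, so it is repaired if step 3 runs again. There are thus at most $K+N$ drops and $1+8K/N$ executions of step 4. There are at most $k(1+8K/N)$ acceptances.

Consider one iteration. If tainted steps carry at least $1/8$ of the weight, it drops an instance with probability at least $1/8$.

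Otherwise, note that by (1) the drafted and true examples agree at every untainted step. A call to Base then has error at most $1/5+1/8<1/3$ on the drafted examples with probability at least $1/2$. So the iteration accepts with probability at least $\frac78\cdot\frac1{2d}\ge\frac1{3d}$.

The expected number of iterations is at most $8(K+N)+3dk(1+8K/N)$, which is $O(N+K)$ by (3). Each iteration costs $O(\Delta)$ queries in expectation. ∎

**Lemma B.5 (Guarantee for Inner).** *Inner$(\nu)$ makes $O(N(\Delta T)^{2/3})$ queries in expectation. With probability at least $1/2$, its model has answer error at most $1/3$ under $\nu$.*

**Proof.** If $\Delta\ge\sqrt T$, caching limits the cost to $NT\le N(\Delta T)^{2/3}$. Otherwise, since $a\le T$, Lemmas B.2–B.4 bound it by

$$O\Big(\Delta Na+pNT+\frac{\Delta NT}{ap}\Big)=O\big(N(\Delta T)^{2/3}\big).$$

By Lemma B.1, the returned model is correct on all drafted examples of the undropped instances. By induction on $t$, it regenerates their drafts. Those drafts have correct answers, because the last positions were queried before repair. So the model gives a wrong answer on at most $N/8$ instances.

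The model is determined by the true examples at a sequence of $kd$ steps. Fix such a sequence. The resulting model is independent of at least $N-kd\ge31N/32$ of the instances. If its error exceeds $1/3$, Hoeffding's inequality bounds the probability of at most $N/8$ mistakes on them by $e^{-N/16}$. A union bound and (3) give failure probability at most $(NT)^{kd}e^{-N/16}<1/2$. ∎

**Proof of Theorem 3.1.** Algorithm 2 calls Inner at most $2k'$ times in expectation. Its expected query count is $n+O(k'N(\Delta T)^{2/3})$, as claimed. The same lemmas bound the running time.

The final predictor is correct on all $n$ instances, and is determined by the true examples at $\ell=k'kd=O(d\Lambda^2)$ of their steps. A union bound over these sequences shows that its error exceeds $\varepsilon$ with probability at most $(nT)^\ell e^{-\varepsilon(n-\ell)}$. This is at most $\delta$ for large $C'$. ∎

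## Appendix C: The Hard Graph and a Search Game

### C.1 The Graph

The *butterfly* of width $m=2^\ell$ has layers $0,\dots,\ell$, each indexed by $\{0,1\}^\ell$. A node in layer $i\ge1$ has two parents in layer $i-1$: the one with the same index and the one with bit $i$ flipped. The first layer holds the inputs and the last holds the outputs. There is one path from each input to each output, and every node lies on exactly $m$ of these $m^2$ paths.

Let $c\ge256$ be a power of two. The graph has stages $j=1,\dots,c$, each with three parts.

1. **Track.** There are $c^2$ *sites*. For $j>1$, site $\iota$ has one parent, output $\iota$ of bus $j-1$. The sites are the leaves of $c$ complete binary trees with $c$ leaves each, directed toward their roots. The roots form *column* $0$. For $i=1,\dots,c$, a butterfly of width $c$ has column $i-1$ as its inputs and column $i$ as its outputs.
2. **Collector.** There are butterflies $B_c,\dots,B_1$ of width $c$, evaluated in this order. Input $\iota$ of $B_i$ reads node $\iota$ of column $i$. If $i<c$, it also reads output $\iota$ of $B_{i+1}$, which we call the *partner* of that column node.
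3. **Bus.** This is a butterfly of width $c^2$. Its input $\iota$ reads output $\iota\bmod c$ of $B_1$ and, if $j>1$, output $\iota$ of bus $j-1$.

The answer node is the last output of bus $c$. Evaluated layer by layer, the graph has fan-in two, length $O(c^3\log c)$ and memory $O(c^2)$.

Choose the largest $c$ allowed by $T$ and $W$, so that $c^2=\Theta(\min\{W,(T/\log T)^{2/3}\})$. Prepend unread dummy steps to reach length $T$. Put $Q=\lfloor c^2/200\rfloor$.

For $i\ge1$, *segment* $(j,i)$ consists of $B_i$ and the track nodes after column $i-1$ up to column $i$, all in stage $j$. Segment $(j,0)$ consists of the trees. Order the segments by

$$(1,c)<(1,c-1)<\dots<(1,0)<(2,c)<\dots<(c,0).$$

Each stage has an independent *hidden path* $P_j$. It starts at a uniform site $u_j$, climbs its tree, and passes through independent uniform nodes of columns $1,\dots,c$. Each track node lies on it with probability at most $1/c$.

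### C.2 The Game

A player adaptively *picks* at most $Q$ nodes. An output of a collector butterfly or a bus is *exposed* if at least half of the paths to it from that butterfly's inputs contain a pick. Counting paths gives:

$$\text{a butterfly containing }q\text{ picks has at most }2q\text{ exposed outputs.} \tag{4}$$

A track node is *probed* if it is picked or has an exposed partner. A site is *tested* if it is picked or has an exposed parent.

A referee maintains a *frontier* $(r,f)$, initially $(1,c)$. It announces the frontier, the paths $P_1,\dots,P_{r-1}$, and the part of $P_r$ from column $f$ onward.

After each pick, the player wins if $u_j$ is tested for some $j>r$. The referee then repeatedly applies the first applicable rule below, until neither applies.

1. If stage $r$ contains at least $c/100$ picks, or $P_r$ has a probed node in a segment $(r,i)$ with $i<f$, *open* the stage by moving the frontier to $(r+1,c)$. The player wins if all stages have been opened.
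2. If segment $(r,f)$ contains a pick, decrease $f$ by one.

Each use of rule 2 is due to a different pick in the stage, so $f>0.99c$ throughout.

**Lemma C.1.** *Every player wins with probability at most $1/10$.*

**Proof.** Let play continue without notice after a win by testing. While $r<j$, the announcements do not depend on $P_j$. A newly tested site in such a stage is therefore $u_j$ with conditional probability $c^{-2}$. By (4), at most $3Q$ sites are tested. So a win by testing has probability at most $0.015$.

Call an opening *cheap* if the stage contains fewer than $c/100$ picks at that time. Fix $j$, the earlier paths and the player's coins. Consider a modified referee that ignores the probe condition in stage $j$, and extend the player's strategy arbitrarily to this game. The two games agree until the true referee opens stage $j$.

In the modified game, call a node *eligible* when all of the following hold:

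- The frontier is $(j,f)$, and stage $j$ has fewer than $c/100$ picks.
- The node is probed.
- The node lies in a segment $(j,i)$ with $i<f$.

A cheap opening requires an eligible node on $P_j$. By (4), at most $3c/100$ nodes ever become eligible. When a node first does so, play has depended on $P_j$ only through columns $f,\dots,c$. Whether the node lies on $P_j$ is determined by $u_j$ and the earlier columns, so it has conditional probability at most $1/c$. Stage $j$ is thus opened cheaply with probability at most $0.03$.

At most $100Q/c\le c/2$ openings are not cheap. By Markov's inequality, all $c$ stages are opened with probability at most $0.06$. ∎

Let $g$ be the node of $P_r$ in column $f$. The *shadow* is the set of nodes reachable from $g$ by a nonempty path whose nodes after $g$ are all unpicked collector or bus nodes.

**Lemma C.2.** *Suppose no rule applies and the player has not won. Then:*

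- *(a) No node of $P_r$ up to and including $g$ is picked.*
- *(b) The shadow contains the child of $g$ in $B_f$, and the partners of the nodes of $P_r$ in columns $1,\dots,f-1$.*
- *(c) The shadow contains the parent of $u_j$ for every $j>r$.*

**Proof.** Part (a) holds because neither rule applies. For the same reason $B_f$ has no picks, so the shadow contains the child of $g$ in $B_f$ and all outputs of $B_f$.

Suppose at least half the inputs of a collector butterfly or a bus have a parent in the shadow. An unexposed output has pick-free paths from more than half the inputs, so it lies in the shadow. By (4), at least half the outputs of every bus, and of every collector butterfly in stage $r$, are unexposed.

We can therefore apply this observation successively to $B_{f-1},\dots,B_1$ and buses $r,\dots,c$. For bus $r$, we use that every output of $B_1$ feeds exactly $c$ inputs. All unexposed outputs of these butterflies lie in the shadow.

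The partners in (b) are unexposed because rule 1 does not apply. The parents in (c) are unexposed because the player has not won. ∎

## Appendix D: From Learning to the Search Game

### D.1 A Class with Opaque Tokens

Let $D=\lfloor d/10\rfloor$. Take $D$ *copies* of the graph with independent hidden paths. A *name* is a triple $(b,e,v)$ consisting of a copy $b\in[D]$, a serial number $e\in[20Q]$ and a node $v$.

Names serve as letters. The instance $x^{b,e}$ has letter $(b,e,v)$ at node $v$, and $\rho$ is uniform over these instances. Dummy steps carry a blank letter, on which every model returns $\bot$.

Each name has a token called its *true label*. Names on a hidden path also have a distinct *false label*. A context with letter $(b,e,v)$ is *valid* if its tokens are, in order, labels of the names $(b,e,v')$ for the parents $v'$ of $v$.

The teacher $\pi^\star$ returns the true label of the letter on valid contexts, and $\bot$ on all others. The *default model* $\pi^0$ differs from it only on the following valid contexts, which we call *bugs*:

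1. If $v=u_j$, it returns the false label.
2. If $v\in P_j$ and its predecessor on $P_j$ supplies a false label, it returns the false label.
3. If $v$ is a collector input and its column parent supplies a false label, it returns $\bot$.

For $\theta\in\{0,\dots,c(c+1)\}^D$, let $\pi_\theta$ agree with $\pi^\star$ on the first $\theta_b$ segments of each copy $b$, and with $\pi^0$ elsewhere. These models form $\Pi$, which contains both $\pi^0$ and $\pi^\star$.

A *correction* is a bug labeled by the teacher. NTP returns $\pi_\theta$ for the least $\theta$ that covers all corrections in its dataset. This model is consistent whenever the dataset is realizable.

**Lemma D.1.** *NTP is a weak learner of size $d$.*

**Proof.** Take $d+1$ examples labeled by any member of $\Pi$. An example is mispredicted after training on the others only if it is a correction in a strictly later segment than every other correction of its copy. At most $D$ examples have this property. By exchangeability, the expected error is at most $D/(d+1)<1/10$. Markov's inequality finishes the proof. ∎

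A *symbolic learner* sees each label as an opaque object carrying its name. It can compare labels, and can submit only labels it has received or tokens that are not labels. It may call NTP and evaluate the returned models without limit.

A continuation query returns either $\bot$ or the true label of the letter at the queried position. Which of these occurs depends only on the names involved. So we may assume that each query simply requests the true label of a name.

**Proposition D.2.** *Let $x^{b,e}\sim\rho$ be a fresh instance. With probability at least $17/20$, a symbolic learner either makes more than $Q$ queries in copy $b$ or never receives the answer label of $x^{b,e}$. This includes labels obtained by evaluations and NTP calls at prediction time.*

### D.2 Proof of Proposition D.2

Fix $b$, the learner's coins and the paths of the other copies. Treat a query for $(b,e,v)$, for any $e$, as a pick of $v$. Stop before query $Q+1$ in this copy. All labels below belong to copy $b$.

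**Lemma D.3.** *Suppose the picks so far leave the frontier at $(r,f)$, without a win. Then the learner has received none of the following:*

- *(F1) a true label of a node of $P_r$ up to and including $g$;*
- *(F2) a label of a shadow node;*
- *(F3) a false label in a stage after $r$;*
- *(F4) a model whose coordinate $\theta_b$ covers segment $(r,f)$.*

**Proof.** Keep the present frontier and shadow fixed, and consider the first forbidden object received.

It did not come from a query. Queries return true labels of picked nodes, whereas the nodes in (F1) and (F2) are unpicked.

Suppose it came from NTP. Then the dataset held a correction in segment $(r,f)$ or later. By Lemma C.2, each such correction already contains a forbidden label:

- On the track of stage $r$, its output is (F1).
- In $B_f$ of stage $r$, its output is (F2).
- In $B_i$ of stage $r$ with $i<f$, its context contains a partner's label, which is (F2).
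- At $u_j$ with $j>r$, its context contains (F2).
- Anywhere else in a later stage, its context contains (F3).

Finally, suppose it came from an evaluation. The model is not (F4), so it acts as $\pi^0$ on segment $(r,f)$, on all later segments, and on the buses. Under $\pi^0$:

- Producing (F1) requires (F1) at the preceding node, and is impossible at $u_r$.
- Producing (F2) requires (F2) or the true label of $g$.
- Producing (F3) requires (F3) or the label of the parent of some $u_j$ with $j>r$, which is (F2).

Every case requires an earlier forbidden object, a contradiction. ∎

**Lemma D.4.** *Until a win, the learner's view is determined by the referee's announcements.*

**Proof.** Take two choices of paths, $P$ and $P'$. Suppose the two executions make the same first $n$ calls and get the same first $n-1$ answers. Suppose also that the picks among these $n$ calls yield the same announcements, with frontier $(r,f)$ and no win. We show that the $n$th answers agree.

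Lemma D.3 applies to both executions, including their $n$th answers. Call the track nodes of stage $r$ strictly before column $f$ the *hidden zone*. By (F1), each execution receives at most one label per name in this zone.

Outside the zone, we claim that corresponding received labels have the same type, true or false. We argue by induction over the calls. Queries always return true labels. For evaluations:

- In stages before $r$, and on the track of stage $r$ after column $f$, the paths and the input types agree.
- In column $f$ of stage $r$, a received label is false exactly at $g$.
- All remaining labels outside the zone are true, by (F3) and because collector and bus nodes have no false labels.

Whether an evaluation returns $\bot$ depends on types only through bugs of the third kind. The types can differ only if the column node is in the hidden zone and lies on $P_r$ or $P'_r$. Its partner is then in the shadow for that execution. The partner's label has not been received, so the context is invalid in both executions.

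A returned label is new in both executions or equals the same earlier label in both. This follows from uniqueness inside the hidden zone and agreement of types outside it.

Finally, by (F4), every correction submitted to NTP lies before segment $(r,f)$ in either execution. The paths and types agree there, so NTP returns the same $\theta$. ∎

By Lemma D.4, the picks form a strategy in the game. By Lemma C.1, it wins with probability at most $1/10$. The fresh serial number $e$ occurs among the first $Q$ queries with probability at most $1/20$.

Suppose neither event occurs and copy $b$ receives at most $Q$ queries. Follow a path from $g$ through the collector and the buses to the answer node. Labels with serial number $e$ come only from evaluations, which by (F4) act as $\pi^0$ along this path. Each label on the path requires the preceding one, and the first requires the true label of $g$. That label is excluded by (F1), so the answer label is never received. ∎

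## Appendix E: Proofs of the Results in Section 4

A successful learner answers a fresh instance correctly with probability at least $3/8$. Since $DQ$ has the order stated in (2), it suffices to show that it makes $\Omega(DQ)$ queries on average over our random construction.

### E.1 Proof of Theorem 4.2

Let $\lambda=\lceil\log_2(100M)\rceil$. A token is either $\bot$ or a name paired with a $\lambda$-bit string. For each name, assign distinct uniformly random strings to its labels. The size bounds follow, and Lemma D.1 gives the weak learner.

A symbolic learner simulates an oracle learner as follows. It gives each newly received label a uniform string not yet seen under that name. It treats every other submitted string as a non-label.

This simulation is exact until the oracle learner submits a label it has not received. That event has probability at most $2M/(2^\lambda-M-2)<1/20$.

By Proposition D.2, the copy of the fresh instance receives more than $Q$ queries with probability at least $3/8-3/20-1/20>1/6$. This copy is uniform and independent of training. The expected total is therefore at least $DQ/6$. ∎

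### E.2 Proof of Theorem 4.1

We place an encrypted table for $\pi^0$ inside each instance, so that the class can be public.

**Instances.** For each name, draw a true and a false label. The false one is *unused* off the hidden paths. A label consists of a *color* bit, ten extra bits, and one *pad* for each row of each child's table. The two labels of a name have opposite colors. Apart from this, all bits are independent and uniform.

The table at $v$ has one row for each assignment of colors to its parents. The row encodes the output of $\pi^0$ on the parent labels with those colors, or $\bot$ if one of them is unused. This encoding is XORed with the pads those labels carry for the row. Pad lengths are chosen backward through the graph to match the encodings.

Let $X^{b,e}$ consist of $b$, $e$ and all tables for that pair. The instance now has letter $(X^{b,e},v)$ at node $v$. We give all these instances to the learner.

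**The class.** Letters are pairs $(X,v)$, where $X$ is any string of the above format. Tokens are $\bot$ or tuples $(X,v,\ell,\kappa)$, where $\ell$ is a label string and $\kappa$ is a *key*. A key for copy $b$ is a possibly empty sequence $(E_1,\dots,E_j)$, where $E_i$ is a partial map from letters of copy $b$ and stage $i$ to label strings.

A context with letter $(X,v)$ is *well formed* if its tokens carry $(X,v')$ for the parents $v'$ of $v$. On such a context, the *public gate* selects a row by the colors and removes the pads. It returns $\bot$ or the decoded label with the empty key. On other contexts it returns $\bot$.

A model in $\Pi$ has one key per copy. On a well-formed context whose letter lies in the domain of its $E_i$, it returns

$$\big(X,\ v,\ E_i(X,v),\ (E_1,\dots,E_i)\big).$$

Elsewhere it uses the public gate. This class is finite and does not depend on our random choices. Returning the longest key seen in an output token for each copy is a weak learner of size $d$, by the argument of Lemma D.1.

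The teacher's map $E_j$ sends $(X^{b,e},u_j)$ to its true label, for every $e$. Its chains on the given instances consist of true labels.

Queries on other instances give nothing more. Suppose the queried letter is $(X,v)$. The answer is $\bot$ unless the letters at all ancestors carry $X$ and the matching nodes. If they do and $X$ is not some $X^{b,e}$, only the public gate is used. Otherwise, the answer is the token at $v$ in the given instance.

**Simulating the keys.** A symbolic learner handles a query at $v$ by requesting the true label of $v$ and, if $v$ is a site with a parent, of that parent. Comparing with $\pi^0$ shows whether $v=u_j$.

If so, it passes this correction to NTP and obtains a model that agrees with the teacher on stages $1,\dots,j$ of the copy. Running this model and comparing with $\pi^0$ reveals $u_1,\dots,u_j$ and their true labels for all serial numbers. These are the contents of the key.

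At the start and after each query, the symbolic learner closes its set $\mathcal L$ of received labels under evaluation of $\pi^0$.

**Simulating the strings.** Fix the paths and a set $\mathcal L$ closed under $\pi^0$. Call a row *readable* if all its parent labels lie in $\mathcal L$. Readable rows are determined by the strings of $\mathcal L$ and the symbolic answers of $\pi^0$.

We claim that the other rows are independent and uniform, given all colors, all extra bits and the strings of $\mathcal L$. For each such row, designate its pad in one parent label outside $\mathcal L$. Condition on all bits except the designated pads.

A row at $v$ is its own designated pad XORed with a function of designated pads for rows at later nodes. The latter enter only through the encoded label of $v$. The map from designated pads to unreadable rows is therefore triangular and bijective, which proves the claim.

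The strings of $\mathcal L$ are uniform, subject to opposite colors within a name, regardless of their types. So the joint law of the tables and these strings is determined by the symbolic view.

The symbolic learner samples the tables and initial strings from this law. After each query, it samples the new strings conditionally on everything sampled before. The real learner's queries depend only on values already sampled, so the simulation is exact.

**Conclusion.** If the answer label is outside $\mathcal L$, its ten extra bits are uniform given the real learner's view. Each real query costs at most two symbolic queries in the same copy. By Proposition D.2, the copy of the fresh instance receives more than $Q/2$ real queries with probability at least $3/8-3/20-2^{-10}>1/6$. The expected total is at least $DQ/12$. ∎

### E.3 Proof of Corollary 4.3

Theorem 4.1 gives the lower bound, and Theorem 3.1 gives the upper bound $\widetilde O(dT^{2/3})$. For the bound in terms of $W$, we use the main guarantee for AutoLearn in Rajaraman et al. (2026b):

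> Suppose $\sqrt{\log_2T}$ is an integer, and a class of semiautomata is learnable to one-step error $1/4$ with probability $1-\delta'$ from $O(d\log(1/\delta'))$ examples. Then AutoLearn learns the terminal state to any constant error and confidence with $2^{\widetilde O(\sqrt{\log T})}d$ state queries.

Each of its queries asks for a state on the true trajectory of a sampled instance.

Prepend unread copies of step 1 until $\sqrt{\log_2T}$ is an integer. Let the state after step $t$ consist of $t$, the token $s_t$, and all earlier tokens still to be read. This defines a semiautomaton whose transition is a known function of the state and one output of $\pi^\star$.

Repeating Base and validating on fresh examples gives the required one-step learner. Each state query costs at most $W+1$ token queries. The total is $dW\,2^{\widetilde O(\sqrt{\log T})}$. ∎
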